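# Super-Resolution in the Presence of Multiple Reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

A signed measure $\mu$ on a lattice of span $\Delta$ describes a layered medium, and $\hat\mu$ is the first-order approximation to the medium's reflection coefficient $r_\mu$. Measures of Rayleigh index at most $R$, in Donoho's sense, can be recovered from $\hat\mu(\omega)$, $|\omega|\le\Omega$, with noise amplification of order $\Delta^{-(2R-1)}$ whenever $\Omega>2\pi$. We ask whether this polynomial law holds for $r_\mu$ itself, over media of total variation at most $M$.

It does not. For every $\Omega>2\pi$ the amplification is finite at each $\Delta$. But if $R\ge4$ and $2\pi<\Omega<9\pi/4$, it grows faster than every power of $1/\Delta$, however small $M>0$ is. A polynomial bound returns when $\Omega$ is large enough and $M$ small enough in terms of $R$. Even then, for $R\ge7$, the exponent exceeds $(5R-9)/2$, and so exceeds $2R-1$.

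**Key Words and Phrases.** Super-resolution. Rayleigh index. Layered media. Nonlinear Fourier transform. Ingham inequalities. Quasimodes.

## 1 Introduction

Let $\mu=\sum_k\alpha_k\delta_{k\Delta}$ be a finite signed measure, where $0<\Delta\le1$. Donoho [7] studied the recovery of sparse measures of this kind from the low frequencies of $\hat\mu$. One of his motivating examples is the reflectivity sequence of a layered medium. There $\hat\mu$ accounts only for waves that are reflected once, while an instrument also records the *multiples*, which bounce between layers. We ask what the multiples do to his stability theory.

### 1.1 The exact response

Let $\alpha_k$ be half the jump in log-impedance at two-way travel time $k\Delta$. Put $e_t(\omega)=e^{-i\omega t}$ and

$$\sigma_t=\begin{pmatrix}0&e_t\\ \bar e_t&0\end{pmatrix},\qquad T_\mu=\prod_k\exp(\alpha_k\sigma_{k\Delta})=\begin{pmatrix}\bar A&B\\ \bar B&A\end{pmatrix},\qquad r_\mu=\frac BA ,$$

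with $k$ increasing from left to right. This is the nonlinear Fourier transform [15]. Write $\|\mu\|_p$ for the $l_p$ norm of the masses, and $\|\cdot\|_\Omega$ for the norm of $L_2[-\Omega,\Omega]$. Then $|A|^2=1+|B|^2$ and $r_\mu=\hat\mu+O(\|\mu\|_1^3)$.

The *Rayleigh index* of a set of upper uniform density less than one is the least positive integer $R$ such that every interval $[t,t+R)$ holds at most $R$ of its points. As in [7], $\mathcal S(R,\Delta)$ denotes the finite lattice measures whose support has index at most $R$. Define the noise amplification

$$K(R,\Delta,\Omega,M)=\sup\left\{\frac{\|\mu-\mu'\|_2}{\|r_\mu-r_{\mu'}\|_\Omega}:\ \mu\ne\mu'\in\mathcal S(R,\Delta),\ \|\mu\|_1,\|\mu'\|_1\le M\right\}.$$

If $E^*(\epsilon)$ is the minimax error at noise level $\epsilon$, then $K\le\sup_\epsilon E^*(\epsilon)/\epsilon\le2K$. The lower bound comes from data midway between two responses. The upper bound comes from choosing any medium consistent with the data.

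### 1.2 The law without multiples

Suppose $r_\mu$ is replaced by $\hat\mu$. Donoho proved that the amplification is at least $c\Delta^{-(2R-1)}$, and at most $C\Delta^{-(4R+1)}$ when $\Omega>4\pi$. Later Ingham inequalities for divided differences [2, 3] show that his lower bound gives the true order for every $\Omega>2\pi$; see Lemma 5. Related sharp results for finitely many spikes appear in [4, 6, 13]. Thus the linear model is polynomially stable as soon as the bandwidth passes the uniqueness threshold $2\pi$.

### 1.3 Theoretical results

On a fixed lattice, multiples do not destroy stability, even in strongly scattering media.

**Theorem 1.** *If $\Omega>2\pi$, then $K(R,\Delta,\Omega,M)<\infty$ for all $R$, $\Delta$ and $M$.*

Our main result is that they do destroy the polynomial law.

**Theorem 2.** *Let $R\ge4$, $2\pi<\Omega<9\pi/4$ and $M>0$. For every $N$,*
$$\Delta^{N}K(R,\Delta,\Omega,M)\to\infty\qquad\text{as }\Delta\to0 .$$

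For weak media, enough bandwidth restores a polynomial bound.

**Theorem 3.** *There are positive constants $\Omega_0,M_0,E,C$, depending only on $R$, such that $K(R,\Delta,\Omega,M)\le C\Delta^{-E}$ whenever $\Omega\ge\Omega_0$ and $M\le M_0$.*

For $R\ge 7$, no bandwidth restores the exponent $2R-1$.

**Theorem 4.** *Let $R\ge7$, $\Omega>0$ and $M>0$. For some $c>0$ and all small $\Delta$,*
$$K(R,\Delta,\Omega,M)\ge c\,\Delta^{-e(R)},\qquad e(R)=\frac{5R-9}{2}+\frac1{R-2}>2R-1 .$$

Sections 2 through 5 develop the tools, and section 6 derives the theorems from them. The two longer lemmas are proved in section 7.

### 1.4 Interpretation of the theory

A stack of thin layers can be altered so that its own echo hardly changes in the band, while the waves passing through it acquire a frequency-dependent delay. This delay changes the echoes of deeper layers, and that change can conceal a second, larger alteration.

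For $2\pi<\Omega<9\pi/4$ we repeat this any fixed number of times, gaining a factor of order $\Delta^{-1/7}$ in each round. The media involved have total variation $O(\Delta^{1/7})$. So the linear model approximates each response increasingly well as $\Delta\to0$, and still predicts the wrong stability at small noise levels.

## 2 The Delay Function

Let $\mu$ and $\nu$ be finitely supported lattice measures. We call the atoms of $\mu$ *reflectors*, and regard $\nu$ as a perturbation. The pair is *$R$-admissible* if $\operatorname{supp}\nu$ is covered by two sets of Rayleigh index at most $R$, each containing $\operatorname{supp}\mu$.

Let $T$ be the product of the factors of $T_{\mu+u\nu}$ down to some depth. Given a reference depth $x$, define the *state* $(\Theta,g)$ by

$$T^{-1}\partial_uT\big|_{u=0}=\begin{pmatrix}i\Theta&g\,e_x\\ \overline{g\,e_x}&-i\Theta\end{pmatrix}.$$

The *delay function* $\Theta(\omega)$ is real and odd, and $g$ is hermitian: $g(-\omega)=\overline{g(\omega)}$. At a site $t$ where $\mu,\nu$ have masses $\alpha,c$, this matrix $G$ becomes $e^{-\alpha\sigma_t}Ge^{\alpha\sigma_t}+c\sigma_t$. Hence the state starts at $(0,0)$ and obeys three rules.

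* Increasing $x$ by $d$ multiplies $g$ by $e^{i\omega d}$.
* A mass $c$ of $\nu$ at $t$ adds $c\,e_{t-x}$ to $g$.
* A reflector of mass $\alpha$ at $x$ leaves $\operatorname{Re}g$ fixed. With $s=\sinh2\alpha$ and $\gamma=\cosh2\alpha$, it acts by
$$\Theta\mapsto\gamma\Theta+s\operatorname{Im}g,\qquad \operatorname{Im}g\mapsto\gamma\operatorname{Im}g+s\Theta. \tag{1}$$

The rules are jointly linear in the state and in $\nu$. An error in the state is later magnified by at most $e^{2\|\mu\|_1}$.

**Lemma 1.** *Let $(\mu,\nu)$ be $R$-admissible, with $\|\mu\|_1<M$ and $\nu\neq0$. If the final state is $(\Theta,g)$, then $K\ge\|\nu\|_2/\|g\|_\Omega$.*

**Proof.** We have $\partial_uB=\bar Ag e_x-i\Theta B$ and $\partial_uA=\bar Bg e_x-i\Theta A$. Hence $|\partial_ur|=|g|/|A|^2\le|g|$. Split $\nu=\nu_1+\nu_2$ between the two covering sets, compare $\mu+u\nu_1$ with $\mu-u\nu_2$, and let $u\to0$. ∎

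Let $V_m(d)$ be the real span of $\sin jd\omega$, $1\le j\le m$, where $d$ is a positive multiple of $\Delta$. A delay in this space can be passed through a reflector exactly.

**Lemma 2.** *Place a reflector of mass $\alpha$ at $x=0$. Let $\varphi\in V_m(d)$, let $m'\ge m$, and let $w=\sum_{j=-m'}^mw_je^{ijd\omega}$ have real coefficients. There is a $\nu$ on $\{-md,\dots,m'd\}$ that takes every state $(\theta+\varphi,g)$ to $(\theta'+\varphi',g')$, where*
$$\theta'=\gamma\theta+s\operatorname{Im}g,\qquad g'=g+i(\gamma-1)\operatorname{Im}g+is\theta+w,$$
$$\varphi'=\varphi+2\tanh\alpha\sum_{j=1}^mw_j\sin jd\omega .$$

**Proof.** Write $\varphi=\sum\varphi_j\sin jd\omega$. Put mass $l_j=(2w_j-s\varphi_j)/(\gamma+1)$ at $-jd$ for $1\le j\le m$, and set $l=\sum l_je^{ijd\omega}$.

By (1), $\varphi$ and $l$ contribute $\gamma\varphi+s\operatorname{Im}l=\varphi'$ to the delay. They contribute $l+i(\gamma-1)\operatorname{Im}l+is\varphi$ to $g$. This trigonometric polynomial has real coefficients, and agrees with $w$ at $j=1,\dots,m$. Masses at $0,d,\dots,m'd$ correct the other coefficients. ∎

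## 3 Drifting Combs

In this section and the next, fix $2\pi<\Omega<9\pi/4$ and an integer $n\ge2$, and put

$$I=[-\Omega,\Omega],\qquad h=\Delta^{1/7}.$$

For functions of $\omega$, the symbol $O(h^k)$ refers to every seminorm of $C^\infty(I)$, unless we say otherwise. Constants may depend on $n$.

**Definition.** A *stage* is a $4$-admissible pair $(\mu,\nu)$ on $O(h^{-3/2})$ sites, with $\|\mu\|_1=O(h)$. It *carries* $\Theta$ to $\Theta'$ if it takes the state $(\Theta,0)$ to $(\Theta',0)$, up to an error $O(h^n)$ in the supremum norm on $I$.

Our stages are almost periodic, with one site in each cell drifting slowly. Let $m\in\{0,2\}$ and choose

$$\frac{\Omega}{2m+5}<\kappa<\frac{\pi}{m+2},\qquad P=\pi/\kappa . \tag{2}$$

This is where $\Omega<9\pi/4$ is needed. The zeros of $1+e_P$ in $I$ are exactly

$$\Gamma=\{\pm\kappa,\pm3\kappa,\dots,\pm(2m+3)\kappa\}.$$

For a real trigonometric polynomial $F(t)=\sum_{\omega\in\Gamma}F_\omega e^{-i\omega t}$, write $\langle f,F\rangle=\sum_\Gamma F_\omega f(\omega)$. This is real when $f$ is hermitian, and $\langle e_t,F\rangle=F(t)$.

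Let $\theta_0$ be smooth, real and odd on $I$. Put

$$p(\kappa)=\langle i\theta_0,\sin^{2m+3}\kappa t\rangle,\qquad q(\kappa)=\langle i\theta_0,\sin^{2m+1}\kappa t\,\cos^2\kappa t\rangle ,$$

and assume that

$$p(\kappa)\,q(\kappa)\,p'(\kappa)\ne0 . \tag{3}$$

Choose $a,b\in(0,P)$ with

$$\tan\kappa a\,\tan\kappa b=-p/q,\qquad|\tan\kappa a|\ne|\tan\kappa b| . \tag{4}$$

In particular, $a\ne b$ and $\sin\kappa(a+b)\ne0$.

**Lemma 3.** *Assume (2), (3) and (4).*

*a. There are unique real numbers $v_0,\dots,v_{2m},v_a,v_b$ for which*
$$S(\omega)=i\theta_0(\omega)+\sum_{k=0}^{2m}v_k(i\omega)^k+v_ae_a(\omega)+v_be_b(\omega)$$
*vanishes on $\Gamma$. Moreover $v_a\neq0$ and*
$$v_{2m}=\frac{q\,\sin\kappa(a+b)}{(2m)!\,\kappa^{2m}\sin\kappa a\,\sin\kappa b}\ne0. \tag{5}$$

*b. Let $\theta_{\rm in}=\theta_0+O(h)$ be real and odd. Let $d\in\{\Delta,2\Delta\}$, $\varphi\in V_m(d)$ and $\tau\in[1,4]$. For small $\Delta$, some stage carries $\theta_{\rm in}+\varphi$ to $\theta_{\rm in}+h^3\tau^2\xi+O(h^4)+\varphi'$, where*
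$$\xi=\tfrac12\big(\theta_0-\operatorname{Im}S-\operatorname{Re}S\cdot\tan(\omega P/2)\big). \tag{6}$$
*If $m=0$, then $\varphi=\varphi'=0$. If $m=2$, then*
$$\varphi'=\varphi+h^3d^{-4}\Big[(\tau^2v_4+O(h))\sin2d\omega-(4\tau^2v_4+O(h))\sin d\omega\Big], \tag{7}$$
*where the two coefficients are numbers depending continuously on $\tau$. All estimates are uniform in $\tau$ and $\varphi$.*

The proof is in section 7.1.

## 4 Conversion and Amplification

By (7), a comb with $m=2$ generates a large delay which is nearly a cubic polynomial. It cannot be driven by that delay, because a cubic violates (3). A comb with $m=0$ closes the loop, by converting part of the cubic into a function that satisfies (3).

**Lemma 4.** *Let $\Theta=\omega^3+O(h^4)$ be real and odd. Three successive stages carry $\Theta$ to $C\cdot(\omega^3+O(h^4))$, where $C$ is real and $|C|\asymp1/h$.*

**Proof.** *Conversion.* Take $m=0$, $\theta_0=\omega^3$, $\tau=1$, and any $\kappa=\kappa_0$ satisfying (2). Here $p=6\kappa^3$ and $q=-7\kappa^3$, so (3) holds. Lemma 3 carries $\Theta$ to

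$$h^3\big(h^{-3}\omega^3+\xi+O(h)\big). \tag{8}$$

The function $\xi$ extends meromorphically to the plane, and is regular for $|\omega|<5\kappa_0$. We claim that it has a pole at $5\kappa_0$. Otherwise

$$\operatorname{Re}S=v_0+v_a\cos\omega a+v_b\cos\omega b$$

would vanish at $\kappa_0,3\kappa_0,5\kappa_0$. The determinant of these three equations is a nonzero multiple of $\cos\kappa_0a\cos\kappa_0b$ times the Vandermonde determinant of $1,\cos^2\kappa_0a,\cos^2\kappa_0b$. It is nonzero by (4), and this contradicts $v_a\ne0$.

*Amplification.* Now take $m=2$, and let $\theta_0$ be this function $\xi$. Each of $p(\kappa)$ and $q(\kappa)$ is a fixed linear combination of $\xi(\kappa),\xi(3\kappa),\xi(5\kappa),\xi(7\kappa)$, whose last coefficient is nonzero. Both therefore have a pole at $5\kappa_0/7$, and are nonconstant meromorphic functions. So we can fix $\kappa$ satisfying (2) and (3), and then $a,b$ satisfying (4). Replacing $(a,b)$ by $(P-a,P-b)$ preserves (4) and reverses the sign of $v_4$.

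If $c_1=O(\Delta^{-3})$ and $c_3=O(\Delta^{-1})$, then $c_1\omega+c_3\omega^3$ differs by $O(\Delta)$ from the element of $V_2(d)$ having that cubic Taylor polynomial. Also

$$\sin2x-4\sin x=-2x-\tfrac23x^3+O(x^5).$$

Thus Lemma 3 carries $c_1\omega+c_3\omega^3+\xi+O(h)$ to a function of the same form, with

$$c_1'=c_1-2h^3d^{-3}(\pm\tau^2v_4+O(h)),\qquad c_3'=c_3-\tfrac23h^3d^{-1}(\pm\tau^2v_4+O(h)).$$

Either sign is available.

Start from $c_1=0$ and $c_3=h^{-3}$. Apply one stage with $d=\Delta$, $\tau=1$ and the plus sign. Follow it by a stage with $d=2\Delta$ and the minus sign. The resulting linear coefficient is

$$-2h^3\Delta^{-3}v_4\,\big(1-\tau^2/8+O(h)\big).$$

By continuity it vanishes for some $\tau\in[1,4]$, and then $\tau^2=8+O(h)$. Since $\Delta=h^7$, the cubic coefficient is $h^{-4}(2v_4+O(h))$. The rest of the delay is $O(1)$. Multiplying the last two perturbations by the factor $h^3$ in (8) finishes the proof. ∎

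## 5 Inequalities for Exponential Sums

For $\mu,\mu'\in\mathcal S(R,\Delta)$, call $\operatorname{supp}\mu\cup\operatorname{supp}\mu'$ a *joint support*. It has at most $2\ell+2R$ points in any interval of length $\ell$, and at most $2R$ points in any interval of length less than one.

We use the following theorem [3; 11, Chapter 9]; see also [2].

> Let $(t_j)$ be strictly increasing, with $t_{j+N}-t_j\ge\ell$. Let $\Omega>\pi N/\ell$ and $0<\rho\le\ell/N$. Divide the sequence into maximal chains whose consecutive gaps are less than $\rho$. Then the Newton divided differences of $t\mapsto e_t$ along the chains form a Riesz sequence in $L_2[-\Omega,\Omega]$.

For finite sequences the Riesz bounds depend only on $N,\ell,\rho,\Omega$. Otherwise we could place worse and worse examples far apart in one sequence.

**Lemma 5.** *a. If $\Omega>2\pi$ and $\nu$ lives on a finite joint support, then $\|\nu\|_2\le C(R,\Omega)\Delta^{1-2R}\|\hat\nu\|_\Omega$.*

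*b. Let $d_k$ be finitely many exponential polynomials, each with at most $D$ frequencies counted with multiplicity. Suppose their frequencies lie in intervals at mutual distance at least $1/4$. If $\Omega\ge\Omega_1(D)$, then $\|\sum d_k\|_\Omega^2\asymp\sum\|d_k\|_\Omega^2$, with constants depending only on $D$ and $\Omega$.*

**Proof.** For part a, take $\ell$ large, and take $\rho$ so small that chains have at most $2R$ points. The divided differences then have coefficients $O(\Delta^{1-2R})$. For part b, take $\rho<1/4$, so that no chain meets two of the intervals. Repeated frequencies are limits of distinct ones. ∎

**Lemma 6.** *If $\nu$ has at most $n$ atoms, all in an interval of length $2R$, and $\Omega\ge1$, then $|\int f\,d\nu|\le C(n,R)\|f\|_{C^n}\|\hat\nu\|_\Omega$.*

**Proof.** Translate the atoms into $[-R,R]$ and expand $\nu$ in the functionals $f\mapsto f[t_1,\dots,t_j]$. Their transforms are linearly independent on $[-1,1]$ and depend continuously on the nodes, even when nodes coalesce. By compactness, the coefficients of the expansion are $O(\|\hat\nu\|_\Omega)$. ∎

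The last inequality allows an error which need not be sparse, provided it is dominated by the signal at shallower depths. A subscript such as $\le u$ denotes restriction to $t\le u$.

**Lemma 7.** *Let $\Omega>2\pi$. There is $\delta_0=\delta_0(R,\Delta,\Omega)>0$ with the following property. Let $(f_j)$ be bounded in $l_2(\Delta\mathbf Z)$, with $\|\hat f_j\|_\Omega\to0$. Suppose that $f_j=y_j+z_j$ on $t<0$, where $y_j$ lives on a finite joint support in $t<0$, and*
$$\|(z_j)_{\le u}\|_2\le\delta_0\|(y_j)_{\le u}\|_2\qquad\text{for all }u<0 .$$
*Then $\|y_j\|_2\to0$.*

The proof is in section 7.2.

## 6 Proofs for Section 1

### 6.1 Main Result

Fix an integer $J\ge2$ and take $n=J$ in section 3. Starting from $\Theta=\omega^3$, apply Lemma 4 $J$ times, multiplying each new perturbation by the product of the earlier factors $C$. Leave gaps longer than $4$ between the stages.

The result is a $4$-admissible pair $(\mu,\nu)$ on $O(h^{-3/2})$ sites, with $\|\mu\|_1=O(h)$. It takes $(\omega^3,0)$ to $(\Theta_J,0)$, where $\sup_I|\Theta_J|\asymp h^{-J}$, with total error $O(h^{n-J})=O(1)$.

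The true initial state is $(0,0)$, which differs from $(\omega^3,0)$ by $O(1)$. So the true final state satisfies

$$\sup_I|g|=O(1),\qquad\sup_I|\Theta|\asymp h^{-J}.$$

The rules of section 2 also give $|\Theta|\le C\|\nu\|_1\le Ch^{-3/4}\|\nu\|_2$. By Lemma 1, for all small $\Delta$,

$$K(R,\Delta,\Omega,M)\ge c_Jh^{1-J}=c_J\Delta^{-(J-1)/7}.$$

Since $J$ is arbitrary, Theorem 2 follows. ∎

### 6.2 Proof of Theorem 1

Truncation preserves the class, and the truncated responses converge uniformly. So, here and in section 6.3, we may assume that $\mu$ and $\mu'$ have finite support.

Identify $\sum f(t)e_t$ with its coefficient sequence, and call it *causal* if it lives on $t\ge0$. For a finite medium, $A$ and $1/A$ are causal, and $B$ lives on the convex hull of the support [15, Lecture 1, Lemmas 2 and 3].

Let $c_t=\mu'\{t\}-\mu\{t\}$ and $Y=AB'-BA'=AA'(r_{\mu'}-r_\mu)$. Let $\mathcal A_t$ and $\mathcal B_t$ be the products $AA'$ and $BB'$ formed from the sites strictly deeper than $t$. Adding the site $t$ multiplies the corresponding $Y$ by $\cosh c_t$ and adds $Z_t\sinh c_t$, where $Z_t=e_t\mathcal A_t-\bar e_t\mathcal B_t$. Hence

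$$Y=\sum_ty_tZ_t,\qquad y_t=\sinh c_t\prod_{u<t}\cosh c_u .$$

Since $|y_t|\ge|c_t|$ and $|AA'|\le\cosh^2M$, it suffices to prove $\|y\|_2\le C\|Y\|_\Omega$.

Each $Z_t$ lives on $[t,\infty)$. The functions $\mathcal A_t,\mathcal B_t$ are uniformly bounded, and adding a site changes them by at most $C_M$ times its mass under $|\mu|+|\mu'|$. Summation by parts therefore gives $\|\sum_{t\in H}y_tZ_t\|_2\le C_M\|y_H\|_2$ for every interval $H$.

Let $H=[x,x')$ satisfy $(|\mu|+|\mu'|)((x,x'))\le\delta$. Write $\mathcal A,\mathcal B$ for the products formed from the sites $t\ge x'$, and put

$$f=\mathcal A^{-1}\sum_{t\ge x}y_tZ_t .$$

On $t<x'$ we have $f=y_H+z$, where

$$z=\mathcal A^{-1}\sum_{t\in H}y_t\big[e_t(\mathcal A_t-\mathcal A)-\bar e_t(\mathcal B_t-\mathcal B)\big].$$

Only the terms with $t\le u$ affect $z_{\le u}$. Since $|\mathcal A|\ge1$, another summation by parts gives

$$\|z_{\le u}\|_2\le C_M\delta\,\|(y_H)_{\le u}\|_2 .$$

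Moreover $\|f\|_2\le C\|y\|_2$ and $\|f\|_\Omega\le\|Y\|_\Omega+C\|y_{<x}\|_2$.

Choose $\delta$ with $C_M\delta\le\delta_0$. A greedy division covers the joint support by at most $2M/\delta+1$ consecutive intervals of this kind. Suppose that $\|Y\|_\Omega=o(\|y\|_2)$ along some sequence of pairs. Apply Lemma 7 to $f/\|y\|_2$, with $x'$ translated to $0$. It shows that

$$\|y_{<x}\|_2=o(\|y\|_2)\quad\text{implies}\quad\|y_{<x'}\|_2=o(\|y\|_2).$$

After boundedly many steps we reach $\|y\|_2=o(\|y\|_2)$, a contradiction. ∎

### 6.3 Proof of Theorem 3

It is enough to treat one bandwidth $\Omega=\Omega_0(R)$, chosen below, and small $M$. Constants depend only on $R$.

Cut the joint support at every gap of length at least $1/4$. Each resulting block has at most $4R$ points and length at most $R$. Let $T_k,T_k'$ be the transfer matrices of block $k$, and let $m_k$ be its mass under $|\mu|+|\mu'|$. In the $l_1$ norm of coefficients, $A_k-1=O(m_k^2)$ and $B_k=O(m_k)$.

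*Removing the delay.* Put

$$\vartheta_k=\sum_{j\le k}\arg(A_j'/A_j),\qquad\Phi_k=\operatorname{diag}(e^{-i\vartheta_k},e^{i\vartheta_k}),\qquad E_k=\Phi_{k-1}T_k'-T_k\Phi_k .$$

The upper right entry of $E_k$ is $d_k=e^{-i\vartheta_{k-1}}B_k'-e^{i\vartheta_k}B_k$. Set $p_k=|B_k'|^2-|B_k|^2$. The diagonal entries of $E_k$ have modulus

$$\big||A_k'|-|A_k|\big|\le|p_k|\le Cm_k|d_k| .$$

With $Q^2=\sum\|d_k\|_\Omega^2$ and $\eta=\sum\|p_k\|_\Omega$, we get $\eta\le CMQ$. Also $\eta=O(1)$.

*The delay is nearly a polynomial.* Let $\rho_k$ be the even lattice measure with transform $\sum_{j\le k}\log|A_j'/A_j|$. Then $\|\rho_k\|_1=O(1)$. The logarithms of $A_j$ and $A_j'$ are causal with real coefficients, so

$$\vartheta_k(\omega)=-\int\sin(\omega|t|)\,d\rho_k(t). \tag{9}$$

Each $p_j$, and each $B_j'-B_j$, has at most $n=n(R)$ frequencies, in an interval of length $2R$. Also

$$\log|A_j'/A_j|=p_j\cdot\tfrac12\int_0^1(1+|B_j|^2+up_j)^{-1}du ,$$

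and the second factor has bounded $l_1$ norm. Lemma 6 gives

$$\Big|\int f\,d\rho_k\Big|\le C\eta\|f\|_{C^n(\mathbf R)} . \tag{10}$$

Mollifying at scale $\eta^{1/n}$, we get $\int f\,d\rho_k=O(\eta^{1/n})$ for each fixed bounded Lipschitz $f$.

From $\sin(\omega|t|)$ subtract its Taylor polynomial of degree $n$ in $\omega|t|$, multiplied by a smooth cutoff equal to one near $t=0$. The remainder is bounded in $C^n(\mathbf R)$ for $|\omega|\le\Omega$. Thus, on the band, $\vartheta_k$ is within $O(\eta)$ of a polynomial of degree at most $n$ with coefficients $O(\eta^{1/n})$. Consequently $e^{\pm i\vartheta_k}$ is within $O(\eta)$ of a polynomial of degree at most $n^2$.

*Separating the blocks.* It follows that $d_k$ is within $O(m_k\eta)$ of an exponential polynomial having at most $D(R)$ frequencies, all in the hull of block $k$. The number $D(R)$ does not depend on $\Omega$, so we may set $\Omega_0=\max(1,\Omega_1(D(R)))$. By Lemma 5b, all partial sums of $\sum E_k$ have norm $O(Q)$ on the band, and

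$$\Big\|\sum d_k\Big\|_\Omega\ge(c-CM)Q .$$

With $\Phi$ the last of the $\Phi_k$, telescoping gives

$$T_\mu^{-1}T_{\mu'}-\Phi=T_\mu^{-1}\sum_kT_{<k}E_kT'_{>k}.$$

The maps $E\mapsto T_\mu^{-1}T_{<k}ET'_{>k}$ are within $O(M)$ of the identity, and have total variation $O(M)$ in $k$. By summation by parts, the right side differs from $\sum E_k$ by $O(MQ)$ in norm. Its upper right entry is $AA'(r_{\mu'}-r_\mu)$. For small $M$ we conclude that $Q\le C\|r_{\mu'}-r_\mu\|_\Omega$.

*Restoring the delay.* On the lattice, $\sin(\omega|t|)$ agrees with a function of $C^n$ norm $O(\Delta^{-n})$. By (9) and (10), $\vartheta_k=O(\Delta^{-n}\eta)$. Hence

$$\sum_k\|B_k'-B_k\|_\Omega^2\le C\Delta^{-2n}Q^2 .$$

Lemma 6, applied to bumps of width $\Delta$, bounds the $l_1$ norm of $B_k'-B_k$ by $C\Delta^{-n}\|B_k'-B_k\|_\Omega$. Finally, the map from a block to the coefficients of $B$ differs from the identity by a map with Lipschitz constant $O(M^2)$ in $l_1$. Therefore $\|\mu-\mu'\|_2\le C\Delta^{-2n}Q$. ∎

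### 6.4 Proof of Theorem 4

Put $k=\lfloor(R-2)/2\rfloor$, $l=R-3$ and $L=\lceil\Delta^{-(2k-1)/(2R-4)}\rceil$. Then $L\to\infty$ and $L\Delta\to0$. We use $k+2$ short groups of sites, more than $R$ apart. Every reflector has mass $M/(2R)$.

*Generating a delay.* For $j=1,\dots,k+1$, form group $j$ by Lemma 2, with $d=\Delta$, $m=j$, $m'=2R-2-j$ and

$$w=c_je^{ij\Delta\omega}(1-e^{-i\Delta\omega})^{2R-2}.$$

Treat $w$ as an error in the state. The successive changes in $\varphi$ form a triangular basis of $V_{k+1}(\Delta)$. So any $\varphi$ in that space with coefficients $O(L^{2k+1})$ can be produced from the zero state, with error $O(L^{2k+1}\Delta^{2R-2})$.

*Using it.* The last group has reflectors at $\pm L\Delta$, relative to its center. Its perturbation has transform $-2is\psi$, where $\psi\in V_{l+1}(\Delta)$. By (1), the state $(\varphi,0)$ arrives at the second reflector as

$$\big(\gamma\varphi,\ -is\varphi+2ise^{iL\Delta\omega}(\varphi\cos L\Delta\omega-\psi)\big).$$

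It leaves with $|g|\le C|\varphi\cos L\Delta\omega-\psi|$.

Each group has either one reflector and $2R-2$ other sites, or two reflectors and $2R-4$ other sites. The pair is therefore $R$-admissible.

Put $x=L\Delta\omega$ and $u=L\sin(x/L)$, and take

$$\varphi=\sum_{j=0}^ka_ju^{2j+1},\qquad\psi=\sum_{j=0}^lb_ju^{2j+1}.$$

By counting dimensions, some real unit vector $(a,b)$ makes $\varphi\cos x-\psi=O(x^{2k+2l+3})$, with a constant independent of $L$.

We claim that $|b_l|$ is bounded below as $L\to\infty$. Otherwise a limit gives a nonzero solution with $u=x$ and $b_l=0$. Write $\cos x=\sum\varepsilon_j(-x^2)^j$. Such a solution forces $\det(\varepsilon_{l+i-j})_{i,j=0}^k=0$. But the $\varepsilon_j$ are the elementary symmetric functions of the infinitely many positive numbers $((i+\frac12)\pi)^{-2}$, $i\ge0$. By the dual Jacobi–Trudi identity, the determinant is a Schur function of these numbers, and so is positive. This proves the claim.

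Hence $\|\nu\|_2\ge cL^{2R-5}$. By the choice of $L$,

$$\|g\|_\Omega\le C\big(L^{2k+1}\Delta^{2R-2}+(L\Delta)^{2k+2R-3}\big)\le CL^{2k+1}\Delta^{2R-2}.$$

Lemma 1 gives the exponent $2R-2+(R-3-k)(2k-1)/(R-2)$, which equals $e(R)$ for either parity of $R$. ∎

## 7 Proofs for Sections 3 and 5

### 7.1 Proof of Lemma 3

*Part a.* The hermitian functions on $\Gamma$ form a real space of dimension $2m+4$. Denote the $2m+3$ functions $1,i\omega,\dots,(i\omega)^{2m},e_a,e_b$ by $E_k^0$. They are independent on $\Gamma$, by Hermite interpolation at the points $0,a,b$, which are distinct modulo $P$. Their span is therefore exactly the annihilator of

$$F(t)=\sin^{2m+1}\kappa t\ \sin\kappa(t-a)\ \sin\kappa(t-b).$$

We use the identity

$$\sin\kappa(t-a)\sin\kappa(t-b)=\cos\kappa a\cos\kappa b\,\sin^2\kappa t+\sin\kappa a\sin\kappa b\,\cos^2\kappa t-\sin\kappa(a+b)\sin\kappa t\cos\kappa t .$$

Since $i\theta_0$ annihilates even polynomials,

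$$\langle i\theta_0,F\rangle=p\cos\kappa a\cos\kappa b+q\sin\kappa a\sin\kappa b . \tag{11}$$

This vanishes by (4), so $S$ exists and is unique. If $v_a$ were zero, then (11) would also vanish with $a$ replaced by any real number, which is impossible since $pq\ne0$. Pairing $S$ with $F(t)\cot\kappa t$ gives (5).

*Part b.* We proceed in five steps.

**Step 1: the sites.** Round $P,a,b$ to lattice values $\tilde P,\tilde a,\tilde b$. Round $\lambda h^2$ to a lattice value $\tilde\lambda$, where the sign $\lambda=\pm1$ is chosen in Step 3. For $|j|\le h^{-3/2}$, cell $j$ has a reflector at $j\tilde P$, and further sites at

$$j\tilde P\pm d,\ \dots,\ j\tilde P\pm md,\qquad j\tilde P+\tilde a+j\tilde\lambda,\qquad j\tilde P+\tilde b .$$

The total drift is $O(h^{1/2})$, so the sites keep their order.

Give each covering set the reflectors and $m+1$ of the other $2m+2$ progressions. Each set is then a union of $m+2$ progressions, with steps exceeding $m+2$ by (2). For $m=0$ and for $m=2$, it has at most four points in any interval of length four. So the pair is $4$-admissible.

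**Step 2: the equations.** Put $X=hj$. Define

$$E_k=e^{-imd\omega}\Big(\frac{e^{id\omega}-1}{d}\Big)^k\quad(0\le k\le2m),\qquad E_a=e_{\tilde a+X\tilde\lambda/h},\qquad E_b=e_{\tilde b}.$$

Give reflector $j$ the parameter $s=(-1)^jh^2U(X)$. Use Lemma 2, together with the two remaining sites, to add $(-1)^jh^2\sum_kW_k(X)E_k$ to the second component of the state.

We seek the state entering cell $j$, referred to its reflector, in the form

$$\big(\theta(X,\omega)+\varphi_j,\ (-1)^jh^2G(X,\omega)\big).$$

Lemma 2 accounts exactly for $\varphi_j\in V_m(d)$. With $\gamma=(1+h^4U^2)^{1/2}$, the remaining equations are

$$\theta(X+h)=\gamma\,\theta(X)+h^4U\operatorname{Im}G, \tag{12}$$

$$\mathcal F:=G(X)+e_{\tilde P}\,G(X+h)+iU\theta+\sum_kW_kE_k+i(\gamma-1)\operatorname{Im}G=0 . \tag{13}$$

Let $X$ range over $\mathbf R$. The unknown is $z=(U,W,G)$, with $U,W$ real and $G$ hermitian. For these functions and for $\mathcal F$, the symbol $O(h^k)$ refers to all the seminorms $\sup|X^i\partial_X^j\partial_\omega^lf|$ on $\mathbf R\times I$.

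Given $z=O(1)$, solve (12) exactly, with $\theta(-\infty)=\theta_{\rm in}$:

$$\theta(X)=\Pi(X)\Big(\theta_{\rm in}+h^4\sum_{j\ge1}\frac{(U\operatorname{Im}G)(X-jh)}{\Pi(X-jh+h)}\Big),\qquad\Pi(X)=\prod_{j\ge1}\gamma(X-jh).$$

If $f=O(1)$, then $h\sum_{j\ge1}f(X-jh)$ is bounded with all its derivatives. Applying this to the sum above and to $\log\Pi$, we see that $h^{-3}(\theta-\theta_{\rm in})$ is bounded with all its derivatives. In the same sense, it changes by $O(h^k)$ when $z$ does.

Write $\theta_{\rm in}=\theta_0+h\theta_1$. The rounding errors contribute $O(h^6)$ to (13). Taylor expansion now gives

$$\mathcal F(z)=L_0z+hL_1z+h^2\mathcal N(z),$$

where

$$L_0z=(1+e_P)G+i\theta_0U+\sum_kW_kE_k^0,\qquad L_1z=e_P\,\partial_XG+i\theta_1U-i\omega\lambda X\,e_aW_a .$$

If $z,z'=O(1)$ and $z-z'=O(h^k)$, then

$$\mathcal N(z)=O(1),\qquad\mathcal N(z)-\mathcal N(z')=O(h^k). \tag{14}$$

**Step 3: the leading operators.** The equation $L_0y=f$ can be solved, linearly and continuously in $f$, whenever $\langle f(X,\cdot),F\rangle=0$ for all $X$. To do so, match $f$ on $\Gamma$ by a combination of the $E_k^0$, and divide the remainder by $1+e_P$.

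Put $G_0=-S/(1+e_P)$ and $z_0=(1,v,G_0)$. Then $L_0(Uz_0)=0$ for every $U(X)$, and

$$\langle L_1(Uz_0),F\rangle=\beta U'+\big(\lambda v_aF'(a)X+\langle i\theta_1,F\rangle\big)U=:\mathcal DU,$$

where $\beta=-\langle G_0,F\rangle$.

On $\Gamma$ we have $G_0=iS'/P$. The $\omega$-derivatives of the $E_k^0$ are annihilated by $F$, so $\beta=\langle\theta_0',F\rangle/P$. Only the even part of $F$ contributes, and it is $-\sin\kappa(a+b)\sin^{2m+2}\kappa t\cos\kappa t$. Differentiating the definition of $p$ gives

$$p'(\kappa)=-(2m+3)\langle\theta_0',\sin^{2m+2}\kappa t\cos\kappa t\rangle .$$

Therefore

$$\beta=\frac{p'(\kappa)\sin\kappa(a+b)}{(2m+3)P}\ne0 .$$

Also $v_aF'(a)\ne0$. Choose $\lambda$ so that $\rho=\lambda v_aF'(a)/\beta$ is positive. Then

$$\mathcal D=\beta\big(\partial_X+\rho(X-X_0)\big),\qquad X_0=O(1).$$

This is a multiple of the lowering operator for a system of Hermite functions. It has a continuous right inverse on Schwartz space, uniformly for bounded $X_0$. Its kernel contains a Gaussian $U_0$, which we normalize by $\int U_0^2=1$.

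**Step 4: solution to any order.** Since $\mathcal DU_0=0$, we can solve $L_0y=-\tau L_1(U_0z_0)$. Then $z=\tau U_0z_0+hy$ satisfies $\mathcal F(z)=O(h^2)$.

Suppose that $\mathcal F(z)=h^kf$, with $f=O(1)$ and $k\ge2$. Solve in turn

$$\mathcal D\tilde U=\langle f,F\rangle,\qquad L_0\tilde y=f-L_1(\tilde Uz_0),$$

and replace $z$ by $z-h^{k-1}\tilde Uz_0-h^k\tilde y$. The term $(L_0+hL_1)z$ changes by $-h^kf+O(h^{k+1})$. By (14), the term $h^2\mathcal N(z)$ changes by $O(h^{k+1})$. So the new residual is $O(h^{k+1})$.

After finitely many steps,

$$z=\tau U_0z_0+O(h),\qquad\mathcal F(z)=O(h^n).$$

Every operation used is continuous in $\tau$.

**Step 5: the output.** The defects in the individual cells add up to $O(h^n)$. Truncating at $|X|=h^{-1/2}$ costs less than any power of $h$, by rapid decay. The total mass of the reflectors is $O(h)$. Thus we have a stage.

Summing (12) over the cells gives

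$$\theta_{\rm out}=\theta_{\rm in}+h^3\tau^2\big(\tfrac12\theta_0+\operatorname{Im}G_0\big)+O(h^4).$$

Since $G_0=-\frac12S\,(1+i\tan(\omega P/2))$, this yields (6).

For $m=2$, the coefficients of $e^{id\omega}$ and $e^{2id\omega}$ in $E_4$ are $-4d^{-4}$ and $d^{-4}$. Those in $E_0,\dots,E_3$ are $O(d^{-3})$. Also $2\tanh\alpha=s(1+O(h^4))$, and

$$\sum_jh^4U(hj)W_4(hj)=h^3(\tau^2v_4+O(h)).$$

Summing the changes in $\varphi$ given by Lemma 2 yields (7). ∎

### 7.2 Proof of Lemma 7

Fix $\Omega'\in(2\pi,\Omega)$, put $\zeta=(\Omega-\Omega')/3$, and write $\operatorname{sinc}x=x^{-1}\sin x$. By Lemma 5a and duality, for each $s\in\operatorname{supp}y_j$ there is a function of exponential type $\Omega'$ which equals $1$ at $s$ and vanishes on the rest of the support. These functions are uniformly bounded on the real line.

For a large integer $L$, put $\sigma=\zeta/(e(1+\log L))$. Multiply the function belonging to $s$ by

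$$\operatorname{sinc}^2\big(\zeta(t-s)\big)\prod_{k=1}^L\operatorname{sinc}\big(e\sigma(t-s)/k\big).$$

Each factor with $k\le\sigma|t-s|$ is at most $1/e$ in modulus. We obtain interpolating functions $\psi_s$, of type at most $\Omega$, with

$$|\psi_s(t)|\le C\,(1+|t-s|^2)^{-1}e^{-\sigma\min(|t-s|,L)},$$

where $C$ does not depend on $L$. Now

$$y_j(s)=\sum_tf_j(t)\psi_s(t)-\sum_{t<0}z_j(t)\psi_s(t)-\sum_{t\ge0}f_j(t)\psi_s(t).$$

The first sum is the integral of $\psi_s$ against the low-pass part of $f_j$. Its $l_2$ norm in $s$ is therefore $O(\|\hat f_j\|_\Omega)$.

Let $w(t)=\exp(\sigma\min(\max(-t,0),L))$. On $t<0$, the sequence $w^2$ is a positive combination of indicators of half-lines $t\le u$, so $\|wz_j\|_2\le\delta_0\|wy_j\|_2$ there. Young's inequality gives

$$\|wy_j\|_2\le Ce^{\sigma L}\|\hat f_j\|_\Omega+C\delta_0\|wy_j\|_2+C\|f_j\|_2 .$$

Choose $\delta_0\le1/2$ with $C\delta_0\le1/2$. Then, for all large $L$,

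$$\limsup_j\|(f_j)_{\le-L}\|_2\le C'e^{-cL/\log L}. \tag{15}$$

Levinson's theorem [12, Chapter VII] states that a finite measure $\rho$ is zero if $\hat\rho$ vanishes on an interval and $\int_1^\infty L^{-2}\log|\rho|((-\infty,-L])\,dL=-\infty$.

Let $f$ be a weak limit point of $(f_j)$. Then $\hat f=0$ on $[-\Omega,\Omega]$. By (15), Levinson's theorem applies to $f(t)\operatorname{sinc}(\zeta(t-t_0))$ for every lattice point $t_0$. Hence $f=0$, and so $f_j\to0$ pointwise. Together with (15), this gives $\|(f_j)_{<0}\|_2\to0$. Finally, $\|y_j\|_2\le2\|(f_j)_{<0}\|_2$. ∎

## 8 Discussion

### 8.1 A Second Threshold

Let $\Omega^*(R,M)$ be the infimum of the bandwidths at which $K$ is bounded by a power of $1/\Delta$. In the linear model the corresponding number is the uniqueness threshold $2\pi$. For $R\ge4$ and $M\le M_0(R)$, Theorems 2 and 3 give

$$9\pi/4\le\Omega^*(R,M)<\infty .$$

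We do not know whether $\Omega^*$ stays bounded as $R$ grows, or whether it can exceed Donoho's $4\pi$. Theorem 2 says nothing about $R\le3$, and Theorem 3 says nothing about large $M$.

### 8.2 The Optimal Exponent

For weak media at large bandwidth, the best exponent is finite, and it is at least $e(R)$ when $R\ge7$. The upper bound from section 6.3 is exponential in $R$, so the gap is wide. In the range of Theorem 2 we have no explicit upper bound, because the proof of Theorem 1 uses compactness.

### 8.3 Relation to Other Work

Stability estimates for Schur's algorithm, with data on the whole circle, are given in [5]. Estimates from a limited band for smooth one-dimensional media appear in [17]. Alberti, Petit and Santacesaria [1] approach multiple scattering by point scatterers through the linearized sparse problem. These works do not address the dependence on $\Delta$ for an unbounded number of clustered reflectors.

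Several ingredients are borrowed. That thin layers delay and disperse a transmitted pulse is the O'Doherty–Anstey effect [14]. The Gaussian in section 7.1 is a quasimode of the kind associated with Hörmander's bracket condition [8], and found for slowly varying Toeplitz matrices by Trefethen and Chapman [16]. Section 6.2 follows the idea of layer stripping. Section 7.2 combines the mollified interpolation of [7] with Ingham's product of sinc functions [9], and the inequalities of section 5 descend from [10].

The new element is the cycle of Lemma 4, in which the delay left by one concealed perturbation conceals a larger one.
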